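\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Tragedy of the commons in a growing harvester population: The outcome can alternate log-periodically with the carrying capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tragedy of the commons (TOC) occurs when a population ruins a resource that its members share. Eco-evolutionary models of the TOC often idealize a large carrying capacity $K$ of the harvesters as infinite. We ask whether the fate of the resource has a limit as $K\to\infty$ when the incentives and the initial state are held fixed. For the model of Bairagya, Mondal, Chowdhury, and Chakraborty, with the renewal rate between the two harvesting rates, we prove that it need not. Suppose that the incentives produce a hyperbolic attracting limit cycle at $K=\infty$. Then there are birth and death rates with these incentives for which every initial state in the basin of the cycle leads alternately to collapse and to complete prevention of the TOC as $K$ grows. The alternation is asymptotically periodic in $\ln K$ and survives small changes of all the rates. For suitable rates, its period takes any prescribed positive value. We also treat the underlying birth-death process, with $m$ founders, $1\ll m\le\sqrt K$, and a resource pool of size $M$, $\ln\ln M\ll K$. Under an explicit condition on the rates, the probability of collapse asymptotically alternates between zero and one if $M\gg\ln K$, oscillates smoothly if $M$ is proportional to $\ln K$, is constant if $\ln\ln K\ll M\ll\ln K$, and is one if $M\ll\ln\ln K$.
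\end{abstract}
\maketitle

\section{Introduction}

Individuals who harvest a common resource change the conditions under which they and their descendants compete. When selection favours heavy harvesting, the result is the tragedy of the commons (TOC)~\cite{Hardin}, which is called collapsing if the resource is lost altogether~\cite{Rankin}. Coupling the replicator equation to an equation for the resource shows that this feedback may also sustain the resource, either at a steady level or through oscillations~\cite{Weitz,Tilman}.

The replicator equation describes an infinite population, whereas a real population starts small and grows until crowding stops it. Bairagya \emph{et al.}~\cite{B21} introduced a carrying capacity common to all harvesters. They found numerically that changing it can change the fate of a given initial state, and that the infinite-population results are recovered as it tends to infinity. Later they derived, from a birth-death process, a model with a self-renewing resource and one carrying capacity for each kind of encounter~\cite{B22}. When the renewal rate lies between the two harvesting rates, this model exhibits limit cycles as well as bistability between collapse and complete prevention of the TOC. Its attractors are charted in Ref.~\cite{B22} separately for infinite and for finite carrying capacities.

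A growing population, however, experiences both situations, one after the other. Let us multiply all the carrying capacities by a factor $K$. This changes neither the incentives nor the modified incentives of Ref.~\cite{B22}, and it merely rescales the attractors. Does the fate of a given founder population settle down as $K\to\infty$?

In this paper we show that it need not. If the population oscillates while it grows, then its size is multiplied by a fixed factor $e^L$ in each cycle. The phase at which it runs into crowding is therefore $\ln K$ modulo $L$, up to a constant. The main task is to prove that different phases really do lead to opposite fates. We do so for every hyperbolic attracting limit cycle, under an explicit condition on the birth and death rates (Theorem~\ref{t:crit}). Under weak selection, we determine which death rates have this effect, apart from borderline cases and assuming that each type harms the other more than itself (Theorem~\ref{t:weak}). We then show that every period $L>0$ occurs for suitable rates (Theorem~\ref{t:period}). Finally, for large founder populations, we find how small the resource pool must be for demographic noise to erase the alternation (Theorem~\ref{t:noise}).

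Several of the ideas that we use come from other settings. That a parameter shift can send different phases of a cycle to different attractors is the partial tipping of Alkhayuon and Ashwin~\cite{AA}, who located its thresholds numerically in an example; see Ref.~\cite{ATW} for phase tipping in ecosystems. There the shift is imposed from outside. Here the population generates it, and we establish partial tipping analytically, by a winding-number argument. Phase diffusion along a cycle perturbed by Brownian noise was treated rigorously in Ref.~\cite{GPS}, and our drift and variance are the analogues of the ones found there. The passage from few founders to a large carrying capacity is studied in Ref.~\cite{BCK}, and the dependence of a mutant's invasion probability on the phase of a cycling resident in Ref.~\cite{BMST}. We are not aware of an earlier result showing that the fate of a commons has no large-capacity limit. We begin by recalling the model.

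\section{Setting up the model}

There are $N_1$ low harvesters, who harvest at rate $e_L$, and $N_2$ high harvesters, who harvest at rate $e_H$. The resource consists of $N_3$ units and renews itself at rate $r_b$. Throughout, $0<e_L<r_b<e_H$. We write
\[
N=N_1+N_2,\qquad x=\frac{N_1}{N},\qquad n=\frac{N_3}{M},\qquad z=\frac NK,
\]
where $M$ is the size of the replete resource pool. We also put $\lambda=r_b-e_L$ and $e(x)=xe_L+(1-x)e_H$.

\subsection{Birth-death process}

Following Ref.~\cite{B22}, $N_i$ increases or decreases by one at rate $T_i^\pm$, where
\begin{subequations}\label{rates}
\begin{align}
T_i^+&=N_i\sum_{j=1}^2b_{ij}(n)\frac{N_j-\delta_{ij}}{N-1},&
T_i^-&=zN_i\sum_{j=1}^2d_{ij}\frac{N_j-\delta_{ij}}{N-1}\qquad(i=1,2),\\
T_3^+&=r_bN_3,&
T_3^-&=N_3\left[e(x)+\lambda\frac{N_3-1}{M}\right].
\end{align}
\end{subequations}
In the notation of that paper, $d'_{ij}=Nd_{ij}/K$ and $r_d=2\lambda/M$, and the time-scale factor of the resource has been absorbed into its rates. The carrying capacities are $K_{ij}=Kb_{ij}/d_{ij}$. The birth rates $b_{ij}$ are affine and nonnegative on $[0,1]$, and we assume that $b_{11}$ and $b_{22}$ are positive there. We set $b_{ij}(n)=b_{ij}(1)$ for $n>1$, and $T^\pm_1=T^\pm_2=0$ when $N=1$.

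We consider populations in which each type inflicts more mortality on the other type than on itself: $d_{21}>d_{11}>0$ and $d_{12}>d_{22}>0$. Thus
\[
a\equiv d_{21}-d_{11}+d_{12}-d_{22}>0,\qquad x^\dagger\equiv\frac{d_{12}-d_{22}}{a}\in(0,1).
\]
By \emph{the rates} we mean $r_b$, $e_L$, $e_H$, the $d_{ij}$, and the coefficients of the $b_{ij}$. They do not depend on $K$ or $M$.

\subsection{Mean-field equations}

The mean-field dynamics on $[0,1]^2\times(0,\infty)$ is
\begin{subequations}\label{mf}
\begin{align}
\dot x&=x(1-x)\left[g(x,n)+az(x-x^\dagger)\right],\label{mfx}\\
\dot n&=\lambda n\left[\nu(x)-n\right],\label{mfn}\\
\dot z&=z\left[\bar b(x,n)-z\bar d(x)\right].\label{mfz}
\end{align}
\end{subequations}
Here $\bar b=\sum b_{ij}x_ix_j$ and $\bar d=\sum d_{ij}x_ix_j$, with $(x_1,x_2)=(x,1-x)$, are both positive. The function $\nu(x)=[r_b-e(x)]/\lambda$ is affine, with $\nu(0)<0$, $\nu(1)=1$, and slope $\nu'>1$. The difference between the birth rates of the two types is
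\begin{align*}
g(x,n)&=x(b_{11}-b_{21})+(1-x)(b_{12}-b_{22})\\
&=(1-n)\left[x\Delta_L^0+(1-x)\Delta_H^0\right]-n\left[x\Delta_L^1+(1-x)\Delta_H^1\right],
\end{align*}
where the $\Delta$'s are the four incentives of Ref.~\cite{B22}. Crowding favours the low harvesters when $x>x^\dagger$ and the high harvesters when $x<x^\dagger$. For a population with $m$ founders, $K$ enters Eq.~(\ref{mf}) only through $z(0)=m/K$.

The collapsing TOC and its complete prevention are, respectively, the fixed points
\[
E_-=\big(0,0,b_{22}(0)/d_{22}\big),\qquad E_+=\big(1,1,b_{11}(1)/d_{11}\big).
\]
The Jacobian is triangular at both. Its eigenvalues are $g-azx^\dagger$, $r_b-e_H$, and $-b_{22}(0)$ at $E_-$, and $-g-az(1-x^\dagger)$, $-\lambda$, and $-b_{11}(1)$ at $E_+$. Hence both points are hyperbolic sinks if the bracket in Eq.~(\ref{mfx}) is negative at $E_-$ and positive at $E_+$. Comparison with logistic equations shows that an orbit with $n>0$ converges to $E_-$ if $x\to0$, and to $E_+$ if $x\to1$.

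We often use the fact that lying in the basin of a hyperbolic sink is an open condition, jointly in the state and the rates. The letters $C$ and $\beta$ denote positive constants whose values may change from one estimate to the next.

\section{Results}

\subsection{Infinite carrying capacity}

For $K=\infty$ we have $z=0$, and $p=(x,n)$ obeys a planar equation $\dot p=F(p)$ in which the birth rates appear only through the incentives. Let $\Gamma\subset(0,1)^2$ be a hyperbolic attracting limit cycle of $F$, with basin $\mathcal B$. Explicit examples are constructed in Sec.~\ref{s:period}. During one turn around $\Gamma$, the population is multiplied by $e^L$, where
\[
L=\oint_\Gamma\bar b\,dt .
\]
Thus $\Gamma$ is a cycle of period $L$ for the analytic vector field $F/\bar b$.

Near a hyperbolic attracting cycle of an analytic planar field there are analytic coordinates in which the flow is a uniform rotation times a linear contraction~\cite{Guck,GH}. We therefore have coordinates $\Phi\in\mathbb S\equiv\mathbb R/L\mathbb Z$ and $\rho$, defined near a thin closed annulus $\mathcal T=\{|\rho|\le1\}$ around $\Gamma$, such that
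\[
F\cdot\nabla\Phi=\bar b,\qquad F\cdot\nabla\rho=-\kappa\bar b\rho,\qquad\kappa>0 .
\]
The first equation extends $\Phi$ to all of $\mathcal B$. The quantity
\[
\Theta(p,z)=\Phi(p)-\ln z\in\mathbb S
\]
is conserved as long as deaths can be neglected. A population that starts from $p_0\in\mathcal B$ with $m$ founders has $\Theta=\Phi(p_0)+\ln(K/m)$.

\subsection{Large finite carrying capacity}

\subsubsection{Phase at saturation}

We first show that, for large $K$, the population remembers nothing about its origin except $\Theta$.

\begin{lemma}\label{l:phase}
There is $z_1>0$ with the following properties.
\begin{enumerate}
\item For each $\theta\in\mathbb S$, exactly one orbit $O_\theta$ of Eq.~(\ref{mf}) has $p\in\mathcal T$ for $0<z\le z_1$ and $\Theta\to\theta$ as $z\to0$. Along it, $\rho\to0$ as $z\to0$.
\item The point $P(\theta)$ of $O_\theta$ at height $z_1$ is analytic in $\theta$. The loop $P$ varies continuously with the rates, and its projection is homotopic to $\Gamma$ in $\mathcal T$.
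\item If the $p_k$ lie in a compact subset of $\mathcal B$, $z_k\to0$, and $\Theta(p_k,z_k)\to\theta$, then the orbits through $(p_k,z_k)$ reach height $z_1$ at points tending to $P(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For small $z$ we may use $y=\ln z$ as time. Then $d\Theta/dy=e^yA$ and $d\rho/dy=-\kappa\rho+e^yB$, where $A$ and $B$ are analytic functions of $(\Theta+y,\rho,e^y)$, periodic in the first argument. For small $z_1$, an orbit cannot leave $\mathcal T$ below height $z_1$. The orbits in item 1 are precisely the solutions on $(-\infty,\ln z_1]$, with $|\rho|\le1$, of
\[
\Theta(y)=\theta+\int_{-\infty}^ye^uA\,du,\qquad
\rho(y)=\int_{-\infty}^ye^{-\kappa(y-u)}e^uB\,du .
\]
The right-hand sides define a contraction in the supremum norm, with constant $O(z_1)$, even for $\theta$ in a thin complex strip. This gives existence, uniqueness, analyticity, and $|\Theta-\theta|+|\rho|\le Cz$. Lowering the height gives the homotopy. The loop $P$ is a transversal section of the local unstable manifold of the hyperbolic orbit $\Gamma\times\{0\}$, so it varies continuously with the rates.

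The orbits in item 3 enter $\mathcal T$ after a bounded time, during which $\Theta$ changes by $O(z_k)$. From then on, $|\Theta(y)-\theta|\le Ce^y+o(1)$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence that converges locally uniformly on $(-\infty,\ln z_1]$. By item 1, the limit is $O_\theta$.
\end{proof}

When $E_\pm$ are hyperbolic sinks, define the disjoint open sets
\[
U_\pm=\{\theta\in\mathbb S:\ O_\theta\text{ converges to }E_\pm\}.
\]
Let $J_\pm\subset U_\pm$ be compact. By Lemma~\ref{l:phase}, for all large $K/m$,
\begin{equation}\label{law}
\Phi(p_0)+\ln(K/m)\in J_\pm\quad\Longrightarrow\quad\text{the orbit of }(p_0,m/K)\text{ converges to }E_\pm,
\end{equation}
uniformly for $p_0$ in compact subsets of $\mathcal B$.

We say that \emph{the fate alternates} if $E_\pm$ are hyperbolic sinks and both $U_+$ and $U_-$ are nonempty. This is an open condition on the rates. By Eq.~(\ref{law}), it implies that for every $p_0\in\mathcal B$ and every $m$, the resource collapses on one geometric sequence of intervals of $K$ and becomes replete on another, both with ratio $e^L$. We say that the fate alternates \emph{sharply} if, in addition, only finitely many phases lie outside $U_+\cup U_-$. Equation~(\ref{law}) then decides the fate for all large $K$, except in windows whose logarithmic width tends to zero.

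\subsubsection{An explicit criterion}

By index theory, $\Gamma$ encloses a fixed point $p^*=(x^*,n^*)$ of $F$. Put
\[
\ell=-\nu'\,\partial_ng(p^*)-\min\{\Delta_L^0-\Delta_H^0,\ \Delta_H^1-\Delta_L^1\}.
\]
The minimum here is that of $\partial_xg$ over the unit square.

\begin{theorem}\label{t:crit}
Let $\Gamma$ be a hyperbolic attracting limit cycle of $F$ enclosing $p^*$. If
\begin{equation}\label{crit}
x^\dagger=x^*\qquad\text{and}\qquad a\,\bar b(x,n)>\ell\,\bar d(x)\quad\text{on }[0,1]^2,
\end{equation}
then the fate alternates sharply, both for these rates and for all sufficiently close ones.
\end{theorem}

Condition (\ref{crit}) places no restriction on the incentives. Indeed, take
\begin{equation}\label{deaths}
d_{11}=d_{22}=\delta,\qquad d_{12}=\delta+x^*,\qquad d_{21}=\delta+1-x^* .
\end{equation}
Then $a=1$, $x^\dagger=x^*$, and $\bar d=\delta+x(1-x)$. So Eq.~(\ref{crit}) holds for small $\delta>0$ whenever $\bar b>\ell x(1-x)$ on the square, and in particular whenever all birth rates exceed $\ell/4$. This can be arranged by adding a common constant to them, which changes neither $F$ nor $\ell$.

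\begin{proof}
\emph{Step 1: two trapping wedges.} We have $\partial_ng(p^*)<0$. Otherwise the quadrant $\{x\ge x^*,\,n\ge n^*\}$ would be forward invariant under $F$, although $\Gamma$ both visits and leaves it.

Choose $0<z_-<\min(\bar b/\bar d)$ with $az_->\ell$, and $z_+>\max(\bar b/\bar d)$. The slab $z_-\le z\le z_+$ is forward invariant, and every compact set of states enters its interior in finite time. Within the slab, consider
\[
R_+=\{x>x^*,\ 0<n\le\nu(x)\},\qquad R_-=\{x<x^*,\ n>0,\ n\ge\nu(x)\}.
\]
Since $n^*=\nu(x^*)$, we have $(n-n^*)/(x-x^*)\le\nu'$ in both sets. As $g$ is affine in each variable and vanishes at $p^*$, it follows that in $R_\pm$
\begin{equation}\label{wedge}
\frac{g+az(x-x^*)}{x-x^*}=\partial_ng(p^*)\frac{n-n^*}{x-x^*}+\partial_xg+az\ \ge\ az_--\ell>0 .
\end{equation}
Thus $x$ moves away from $x^*$. On the line $n=\nu(x)$ we have $\dot n=0$, so $R_\pm$ are forward invariant. By Eq.~(\ref{wedge}), $x\to1$ in $R_+$ and $x\to0$ in $R_-$. Hence $R_\pm$ is attracted to $E_\pm$. Inequality (\ref{wedge}) extends to $E_\pm$, so these points are hyperbolic sinks.

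\emph{Step 2: both fates occur.} Because $x^\dagger=x^*$, the axis $\{p=p^*\}$ is invariant. The loop $P$ winds once around it, and therefore so does its image under the flow at any later time. Choose a time $t_0$ at which this image lies in the interior of the slab. Having nonzero winding number, it meets both $\{n=n^*,\,x>x^*\}$ and $\{n=n^*,\,x<x^*\}$. These sets lie in $R_+$ and $R_-$, respectively. So $U_\pm$ are nonempty, and they remain so for nearby rates.

\emph{Step 3: the remaining orbits approach a saddle.} The axis contains the fixed point $Q=(p^*,z_Q)$, where $z_Q=\bar b(p^*)/\bar d(x^*)$. The Jacobian at $Q$ is block triangular. One eigenvalue is $-\bar b(p^*)$, and the product of the other two is
\[
-\lambda n^*x^*(1-x^*)\left[\nu'\partial_ng(p^*)+\partial_xg(p^*)+az_Q\right]<0 .
\]
So $Q$ is a hyperbolic saddle with a two-dimensional stable manifold. By the stable manifold theorem, $Q$ has a neighbourhood $V$ such that, for all nearby rates, every forward orbit contained in $V$ lies in the local stable manifold of the continuation of $Q$. This manifold is an analytic surface.

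Call $\theta$ exceptional if $\theta\notin U_+\cup U_-$. We claim that, for rates close enough to the given ones, all exceptional orbits lie in $V$ after a common time. In what follows, $p^*$ and $z_Q$ keep their unperturbed values. Choose $n_0\in(0,n^*/2)$ such that $n>n_0$ on the loop at time $t_0$. For nearby rates this remains true, the loop still lies in the slab, and the slab is still forward invariant.

Fix a small $\eta>0$, and let $\mathcal C$ be the compact part of the slab on which $n\ge n_0$ and $|n-n^*|\ge\eta$. For the given rates, each point of $\mathcal C$ either lies in $R_+\cup R_-$ or satisfies $(n-n^*)\dot n<0$. By compactness, for nearby rates each point of $\mathcal C$ either lies in one of the two basins or satisfies $d|n-n^*|/dt\le-\beta$. Consequently, exceptional orbits stay above $n_0$, reach $|n-n^*|\le\eta$ within a bounded time, and remain there.

Since $\nu'>1$, the part of the slab with $|n-n^*|\le\eta\le|x-x^*|$ is a compact subset of $R_+\cup R_-$. It stays in the two basins for nearby rates, so exceptional orbits also have $|x-x^*|<\eta$. If the rates are within $\eta$ of the given ones, Eq.~(\ref{mfz}) gives $|z-z_Q|\le C\eta$ after a further bounded time, with $C$ independent of $\eta$. Taking $\eta$ small proves the claim.

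\emph{Step 4: finiteness.} By Step 3, there is a time $t_1$ such that $\theta$ is exceptional exactly when the time-$t_1$ image of $P(\theta)$ lies in the local stable manifold. Near each of its points, the closed set of exceptional phases is therefore the zero set of an analytic function. Its accumulation points form an open and closed subset of $\mathbb S$, which is not all of $\mathbb S$ by Step 2. Hence there are none, and the set is finite.
\end{proof}

\subsubsection{Weak selection}

Under weak selection, $x^\dagger$ need not be close to $x^*$. What matters is whether the oscillation crosses it.

\begin{theorem}\label{t:weak}
Let $\Gamma$ be a hyperbolic attracting limit cycle of $F$ along which $x$ ranges over $[x_{\min},x_{\max}]$. Fix the rates, and add a constant $c$ to all birth rates. For all large $c$, $E_\pm$ are hyperbolic sinks and
\begin{enumerate}
\item $U_+=\mathbb S$ if $x^\dagger<x_{\min}$;
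\item the fate alternates if $x_{\min}<x^\dagger<x_{\max}$;
\item $U_-=\mathbb S$ if $x^\dagger>x_{\max}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\eta>0$ such that $x^\dagger$ is farther than $2\eta$ from each of $0$, $1$, $x_{\min}$, and $x_{\max}$. Put $z_2=2\max|g|/(a\eta)$. For large $c$ we have $\dot z\ge cz/2$ whenever $z\le z_2$. By Eq.~(\ref{mfx}), the sets $\{z\ge z_2,\ \pm(x-x^\dagger)\ge\eta,\ n>0\}$ are then forward invariant and attracted to $E_\pm$, and these points are hyperbolic sinks.

Let $\tilde\rho$ be the contracting coordinate near $\Gamma$ for $F$ itself, which does not depend on $c$. Along $O_\theta$, it tends to zero as $t\to-\infty$ and satisfies $d|\tilde\rho|/dt\le Cz$, with $C$ independent of $c$. Up to height $z_2$ we have $\int z\,dt\le2z_2/c$. Hence the orbits $O_\theta$ cross height $z_2$ in a loop whose projection lies in an annulus of width $O(1/c)$ around $\Gamma$ and is homotopic to $\Gamma$ there. Such a loop passes within $O(1/c)$ of every point of $\Gamma$. All three assertions follow.
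\end{proof}

\subsubsection{Every period occurs}\label{s:period}

Weak selection makes $L$ large. One might suspect that the alternation disappears when the population grows only a little in each cycle, because saturation then takes many cycles. The next result shows otherwise.

\begin{theorem}\label{t:period}
For every $L>0$, there are rates for which $F$ has a hyperbolic attracting limit cycle along which the fate alternates with period $L$. If $L>2\pi$, they can be chosen to satisfy Eq.~(\ref{crit}), so that the alternation is sharp.
\end{theorem}

\begin{proof}
\emph{Step 1: a family of examples.} Take $\omega>0$, $h>0$, and a small $\epsilon>0$ such that $\gamma\equiv2\epsilon(1+\omega^2)<1/2$. Choose $r_b$, $e_L$, and $e_H$ so that $\nu(\frac12-\epsilon)=0$ and $\lambda=h/n^*$, where $n^*\equiv\nu(\frac12)$. Introduce $X=(x-\frac12)/\epsilon$ and $Y=n/n^*-1$, and let
\[
b_{11}=2,\qquad b_{12}=b_{21}=0,\qquad b_{22}=2+4\gamma Y .
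\]
Then $p^*=(\frac12,n^*)$ is a fixed point of $F$ and $\bar b(p^*)=1$. With the death rates (\ref{deaths}), Eq.~(\ref{mf}) becomes
\begin{equation}\label{ex}
\begin{aligned}
\dot X&=(1-4\epsilon^2X^2)\left[(1+z/4)X-(1+\omega^2)Y+\gamma XY\right],\\
\dot Y&=h(1+Y)(X-Y),\\
\dot z&=z\left[\bar b-z(\delta+\tfrac14-\epsilon^2X^2)\right].
\end{aligned}
\end{equation}
This system is polynomial in $\epsilon$, and $\bar b\equiv1$ at $\epsilon=0$.

\emph{Step 2: the limit cycle.} For $z=0$, the linearization at $p^*$ has trace $1-h$ and determinant $h\omega^2$. At $h=1$, put $v=\ln(1+Y)$ and $w=\dot v=X-Y$. Then
\[
\dot w=-\omega^2Y+(\gamma-1)wY+\gamma Y^2-4\epsilon^2(w+Y)^2\left[w-\omega^2Y+\gamma(w+Y)Y\right].
\]
Writing this as $\ddot v+\omega^2v=\sum f_{ij}v^iw^j$, we find
\[
f_{20}=\gamma-\tfrac12\omega^2,\quad f_{11}=\gamma-1,\quad f_{02}=0,\quad
f_{21}=\tfrac12(\gamma-1)-4\epsilon^2(1-2\omega^2),\quad f_{03}=-4\epsilon^2 .
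\]
By the standard formula~\cite[Sec.~3.4]{GHo}, the first Lyapunov coefficient has the sign of
\[
f_{21}+3\omega^2f_{03}+f_{11}\left(f_{02}+\frac{f_{20}}{\omega^2}\right)
=-4\epsilon^2(1+\omega^2)-\frac{\gamma(1-\gamma)}{\omega^2}<0 .
\]
The Hopf bifurcation is supercritical. For $h$ slightly below $1$ there is a hyperbolic attracting cycle around $p^*$, whose value of $L$ is continuous in $(\omega,h)$ and tends to $2\pi/\omega$ as $h\uparrow1$. Given $\omega_0>0$, the intermediate value theorem yields pairs $(\omega,h)$ arbitrarily close to $(\omega_0,1)$ for which $L=2\pi/\omega_0$ exactly. It therefore suffices to find $\epsilon$ and $\delta$ such that the fate alternates for all $(\omega,h)$ near $(\omega_0,1)$ with $h<1$.

\emph{Step 3: the case $\omega_0<1$.} In our family, $\ell=4(\omega^2+\gamma)$ and
\[
\bar b\ge2x^2+(2-4\gamma)(1-x)^2\ge4\sqrt{1-2\gamma}\,x(1-x).
\]
For small $\epsilon$ we have $\omega^2+\gamma<\sqrt{1-2\gamma}$ near $\omega_0$. Then Eq.~(\ref{crit}) holds for small $\delta$, and Theorem~\ref{t:crit} applies.

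\emph{Step 4: the saturated population, for arbitrary $\omega_0$.} Set $\omega=\omega_0$ and $h=1$. Put $\alpha=1+1/(1+4\delta)$, and choose $\delta$ so large that $k\equiv1+\omega^2-\alpha>0$. At the fixed point $Q$, given by $X=Y=0$ and $z=z_Q=4/(1+4\delta)$, the $(X,Y)$ block of the Jacobian has trace $\alpha-1>0$ and determinant $k>0$. So the axis $X=Y=0$ is the stable manifold of $Q$, and the unstable manifold $W^u(Q)$ is two-dimensional. We show that $W^u(Q)$ meets the basins of both $E_+$ and $E_-$ if $\epsilon$ is small.

At $\epsilon=0$, the plane $z=z_Q$ is invariant under Eq.~(\ref{ex}). On it, $\dot w=(\alpha-1)w-Y(w+k)$, and hence
\[
\frac{d}{dt}\left[e^v-v+w-k\ln(w+k)\right]=\frac{(\alpha-1)w^2}{w+k}.
\]
The function in brackets has compact sublevel sets in $\{Y>-1,\ w>-k\}$. By LaSalle's principle in reversed time, this whole region lies in $W^u(Q)$.

There is another fixed point $S=(-1-k/\alpha,\,-1,\,z_Q)$, with eigenvalues $\alpha$, $-k/\alpha$, and $-1$. Its unstable manifold is the line $\{Y=-1,\ z=z_Q\}$. At $S$ we have $w=-k/\alpha>-k$. Therefore the local stable manifold of $S$ meets $W^u(Q)$. The intersection is transversal, because the unstable direction of $S$ lies in the plane.

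For small $\epsilon>0$, the transversal intersection persists. The saddle $S$ and its unstable manifold remain in the invariant face $Y=-1$, and the two unstable branches still reach $X>0$ and $X<-2(1+\omega^2)$, respectively. On this face, the bracket in the equation for $\dot X$ equals $(1-\gamma+z/4)X+1+\omega^2$. So $x\to1$ along the first branch and $x\to0$ along the second.

Now $g(1,n)=2$ and $g(0,n)=-b_{22}(n)<0$, and crowding reinforces these signs. Hence $E_\pm$ are hyperbolic sinks, and every state with $n>0$ and $x$ close enough to $1$ or to $0$ is attracted to $E_+$ or to $E_-$, respectively. By the inclination lemma~\cite{GHo}, $W^u(Q)$ accumulates on both unstable branches of $S$. Since $n>0$ on $W^u(Q)$, it meets both basins. Fix such an $\epsilon$.

\emph{Step 5: small cycles follow $W^u(Q)$.} Let $(\omega,h)\to(\omega_0,1)$ with $h<1$. The Hopf normal form provides a function $\mathcal V$, comparable to $|p-p^*|^2$ near $p^*$, with
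\[
F\cdot\nabla\mathcal V\le C(1-h)\mathcal V-\mathcal V^2/C .
\]
Because $x^\dagger=x^*$, deaths add at most $Cz\mathcal V$ to $\dot{\mathcal V}$. Up to a fixed small height, $\int z\,dt$ is bounded, and so $\mathcal V=O(1-h)$ along every $O_\theta$. At that height, the loop formed by the $O_\theta$ thus shrinks to a point of the axis. Carrying it forward for a suitable time, we obtain loops that shrink to $Q$ and wind once around the axis.

Let $r$ be a Euclidean norm of $p-p^*$ adapted to the unstable block at $Q$. Take a small fixed cylinder $\{r\le r_0,\ |z-z_Q|\le C_0r_0\}$ in which $\dot r\ge\beta r$, with $C_0$ so large that the flow enters through its two ends. Every point of our loop leaves the cylinder transversally through its side. The exit points form a loop that winds once around the axis, so their projections cover the circle $r=r_0$.

The times spent in the cylinder tend to infinity uniformly. Any limit of exit points therefore has its entire backward orbit in the cylinder, and so lies on the local unstable manifold of $Q$. That manifold is a graph over the $p$ plane. It follows that the exit loops come arbitrarily close to each of its points with $r=r_0$. By Step 4, these include points of both basins. Hence both $U_+$ and $U_-$ are nonempty for $(\omega,h)$ close enough to $(\omega_0,1)$.
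\end{proof}

For example, there are rates for which, once $K$ is large, every one-percent increase of $K$ passes through both collapse and complete prevention of the TOC.

\subsection{Finite resource pool and demographic noise}

We now return to the process (\ref{rates}). A finite resource dies out eventually whatever the harvesters do, so we define the probability of collapse as
\[
\mathcal P=\mathbb P\,(N_3\text{ reaches zero before }N_2\text{ does}).
\]
The two sources of noise act differently. The noise of the harvesters fades as their number grows, whereas that of the resource accumulates throughout the growth. To quantify the latter, put $q=n[r_b+e(x)+\lambda n]$ and
\[
\mathcal A=\lambda n\,\partial_n+\tfrac12q\,\partial_n^2,\qquad
\mu=\frac1L\oint_\Gamma\mathcal A\Phi\,dt,\qquad
\sigma^2=\frac1L\oint_\Gamma q\,(\partial_n\Phi)^2\,dt .
\]
We have $\sigma>0$, since $\dot n\,\partial_n\Phi=\bar b>0$ at any point of $\Gamma$ where $\dot x=0$.

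\begin{theorem}\label{t:noise}
Suppose that the fate alternates along a hyperbolic attracting limit cycle $\Gamma$. Consider a sequence of processes (\ref{rates}) with $m$ founders and with initial values of $(x,n)$ tending to $p_0\in\mathcal B$, such that $K/m\to\infty$.
\begin{enumerate}
\item Assume that $m\to\infty$, $M\to\infty$, $\ln\ln K=o(M)$, $\ln\ln M=o(K)$, and
\[
\Phi(p_0)+\ln(K/m)\to\theta\in\mathbb S,\qquad \frac{\ln(K/m)}{M}\to s\in[0,\infty].
\]
Let $\Pi$ be the normal law with mean $\theta+\mu s$ and variance $\sigma^2s$, reduced modulo $L$. For $s=\infty$, let $\Pi$ be the uniform law on $\mathbb S$. Then
\begin{equation}\label{bounds}
\Pi(U_-)\le\liminf\mathcal P\le\limsup\mathcal P\le1-\Pi(U_+).
\end{equation}
\item If instead $1\le M=o(\ln\ln(K/m))$, then $\mathcal P\to1$.
\end{enumerate}
\end{theorem}

Suppose that the alternation is sharp, as it is under Eq.~(\ref{crit}). Then the two bounds in Eq.~(\ref{bounds}) coincide, unless $s=0$ and $\theta$ is one of the finitely many exceptional phases. For $1\ll m\le\sqrt K$ and $\ln\ln M\ll K$, we obtain four regimes.
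\begin{enumerate}
\item $M\gg\ln K$: The probability $\mathcal P$ tends to one for $\theta\in U_-$ and to zero for $\theta\in U_+$.
\item $M$ proportional to $\ln K$: The limit is the indicator of $U_-$ smoothed by a Gaussian. It is not constant in $\theta$, because no Fourier coefficient of a Gaussian vanishes.
\item $\ln\ln K\ll M\ll\ln K$: The alternation is erased, and $\mathcal P\to|U_-|/L\in(0,1)$.
\item $M\ll\ln\ln K$: The resource collapses with probability tending to one.
\end{enumerate}

\begin{proof}
Let $\mathcal G$ be the generator of the process. Steps 1--5 prove item 1.

\emph{Step 1: bounded times.} Fix $T$, $\eta\in(0,1)$, and an upper bound on the initial value of $z$. From any state with $n\le2$ and population $N$,
\begin{equation}\label{fluid}
\mathbb P\big[(x,n,\ln z)\text{ deviates by more than }\eta\text{ from the solution of Eq.~(\ref{mf}) during }[0,T]\big]\le Ce^{-\min(N,M)/C}.
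\end{equation}
This is the usual fluid estimate~\cite{DN}. Indeed, write $D=\min(N,M)$. Until the deviation exceeds $\eta$, the population remains comparable to its initial value. The drift then differs from the Lipschitz mean-field drift by $O(1/D)$. The martingale part has jumps and predictable quadratic variation $O(1/D)$. The exponential martingale inequality and Gronwall's lemma give Eq.~(\ref{fluid}).

\emph{Step 2: the final stage.} Consider a compact subset of the basin of $E_-$ (respectively, $E_+$) on which $0<x<1$ and $n>0$. We claim that, uniformly over initial states in it, $\mathcal P$ tends to one (respectively, zero).

The per capita growth rates of $N_3$ at $E_-$ and of $N_2$ at $E_+$ are among the negative eigenvalues found earlier. So there is a neighbourhood $V_-$ of $E_-$ in which $\mathcal GN_3\le-\beta N_3$ and $N_2>0$. Likewise, there is a neighbourhood $V_+$ of $E_+$ in which $\mathcal GN_2\le-\beta N_2$ and $N_3>0$. The truncation of the birth rates at $n=1$ does not spoil the asymptotic stability of $E_+$: near it, $1-x$ decays exponentially, while $n$ and $z$ obey logistic equations.

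Take a closed ball around $E_\pm$ whose forward orbits stay in a compact subset of $V_\pm$, and a time after which the flow has mapped it into the ball of half the radius. By Eq.~(\ref{fluid}), with probability tending to one the process reaches the ball while $N_2$ and $N_3$ are positive. By repeated use of Eq.~(\ref{fluid}), it then leaves $V_\pm$ within time $t$ with probability at most $C(1+t)e^{-\min(K,M)/C}$.

Choose $t=2\beta^{-1}\ln M$ near $E_-$ and $t=2\beta^{-1}\ln K$ near $E_+$. The exit probability tends to zero by our assumptions on $K$ and $M$. Stopped at the exit, $e^{\beta t}N_3$ and $e^{\beta t}N_2$, respectively, are supermartingales. So the probability of neither exit nor extinction is $O(1/M)$ near $E_-$ and $O(1/K)$ near $E_+$. This proves the claim.

\emph{Step 3: the growing population stays near $\Gamma$.} By Eq.~(\ref{fluid}), after a fixed time and with probability tending to one, we have $|\rho|\le\frac12$, while $\Theta$ has changed by $o(1)$ and $\ln N$ by $O(1)$. We may therefore assume that $|\rho|\le\frac12$ initially. Fix a small $\zeta>0$, and let $\tau$ be the first time at which $z\ge\zeta$, or $p\notin\mathcal T$, or $N<m/2$.

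Consider a mean-field orbit starting with $|\rho|\le\frac12$ and $z\le\zeta$. For one unit of time it remains in $|\rho|\le\frac12$, and $\ln z$ increases at rate at least $2\beta$. It ends uniformly away from $|\rho|=\frac12$. Apply Eq.~(\ref{fluid}) to successive unit intervals. Until the first failure, $N\ge me^{\beta j}$ after $j$ intervals, so $z$ reaches $\zeta$ within $O(\ln K)$ intervals. The probability of a failure before then is at most
\[
C\sum_{j\ge0}\exp(-me^{\beta j}/C)+C\,e^{-M/C}\ln K\longrightarrow0 .
\]
Thus, with probability tending to one, $p(\tau)\in\mathcal T$ and $\zeta\le z(\tau)\le2\zeta$.

Before $\tau$, and uniformly for $|\chi|\le1$, we have $\mathcal Gz^\chi=\chi z^\chi[\bar b-z\bar d+O(1/N)]$. The bracket is bounded below by a positive constant. Dynkin's formula gives
\begin{equation}\label{occ}
\mathbb E\int_0^\tau z^\chi\,dt\le\frac{C\zeta^\chi}{\chi}\quad(0<\chi\le1),\qquad
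\mathbb E\int_0^\tau\frac{dt}{N}\le\frac Cm ,
\end{equation}
with $C$ independent of $\zeta$. In particular, $\mathbb E\tau<\infty$.

\emph{Step 4: the law of the phase.} Fix a nonzero $\xi\in(2\pi/L)\mathbb Z$, and put
\[
H=e^{-i\xi\Phi}\mathcal Ae^{i\xi\Phi},\qquad\Lambda=i\xi\mu-\tfrac12\xi^2\sigma^2 .
\]
Then $\oint_\Gamma H\,dt=L\Lambda$, so $f=\Lambda-H/\bar b$ satisfies $\int_0^Lf(\Phi,0)\,d\Phi=0$ in the coordinates $(\Phi,\rho)$. Hence
\[
u(\Phi,\rho)=\int_0^\Phi f(t,0)\,dt-\int_0^\infty\left[f(\Phi+t,\rho e^{-\kappa t})-f(\Phi+t,0)\right]dt
\]
is a smooth function near $\mathcal T$, and $F\cdot\nabla u=\Lambda\bar b-H$. Following the method of perturbed test functions~\cite{EK}, we consider
\[
\Psi=\exp\left[i\xi\Theta+\frac{u(p)-\Lambda\ln z}{M}\right].
\]
It satisfies $|\Psi|\le Cz^\chi$ with $\chi=\xi^2\sigma^2/(2M)$. Its derivatives in $(x,n,\ln z)$ up to third order are $O(|\Psi|)$.

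Expanding the jumps (\ref{rates}) shows that, before $\tau$, $\mathcal G\Psi$ equals the derivative of $\Psi$ along Eq.~(\ref{mf}), plus $\mathcal A\Psi/M$, plus an error $|\Psi|\,O(N^{-1}+M^{-2})$. Consequently,
\[
\frac{\mathcal G\Psi}{\Psi}=\frac{F\cdot\nabla u-\Lambda\bar b+H}{M}+O\!\left(z+\frac1N+\frac1{M^2}\right),
\]
and the first term vanishes. Thus $|\mathcal G\Psi|\le C(z+N^{-1}+z^\chi M^{-2})$. Dynkin's formula and Eq.~(\ref{occ}) yield
\[
|\mathbb E\Psi(\tau)-\Psi(0)|\le C_\xi\left(\zeta+\frac1m+\frac1M\right),
\]
however long the growth lasts. Now $\Psi(0)\to e^{i\xi\theta+\Lambda s}$, which is read as zero if $s=\infty$. This is the Fourier coefficient $\int e^{i\xi\vartheta}\,\Pi(d\vartheta)$. By Step 3, $\Psi(\tau)-e^{i\xi\Theta(\tau)}$ is bounded and tends to zero in probability. Therefore
\begin{equation}\label{fourier}
\limsup\left|\mathbb Ee^{i\xi\Theta(\tau)}-\int e^{i\xi\vartheta}\,\Pi(d\vartheta)\right|\le C_\xi\zeta ,
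\end{equation}
where $C_\xi$ does not depend on $\zeta$.

\emph{Step 5: conclusion of item 1.} Let $\phi:\mathbb S\to[0,1]$ be continuous, with compact support $J\subset U_-$, and let $\eta>0$. Approximate $\phi$ uniformly by a trigonometric polynomial. By Eq.~(\ref{fourier}), for all small $\zeta$,
\[
\liminf\mathbb E\,\phi(\Theta(\tau))\ge\int\phi\,d\Pi-\eta .
\]
By Eq.~(\ref{law}), for small $\zeta$ the compact set $\{p\in\mathcal T,\ \zeta\le z\le2\zeta,\ \Theta\in J\}$ lies in the basin of $E_-$. Steps 2 and 3 and the strong Markov property give $\liminf\mathcal P\ge\int\phi\,d\Pi-\eta$. Taking the supremum over $\phi$ and letting $\eta\to0$ proves the lower bound in Eq.~(\ref{bounds}). The same argument with $U_+$ and $1-\mathcal P$ proves the upper bound.

\emph{Step 6: item 2.} Let $b_{\max}$ be the largest birth rate, and put $t_*=\ln(K/m)/(2b_{\max})$. We have $\mathbb Ez(t)\le(m/K)e^{b_{\max}t}$, and each harvester dies at rate at most $Cz$. So a given high harvester among the founders dies before $t_*$ with probability $O(\sqrt{m/K})$.

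Meanwhile, $N_3$ is dominated by the birth-death chain that moves up from $j$ at rate $r_bj$ and down at rate $D_j=j[e_L+\lambda(j-1)/M]$. From any state, the mean extinction time of that chain is at most
\[
\sum_{1\le i\le j}\frac1{D_j}\prod_{l=i}^{j-1}\frac{r_bl}{D_l}.
\]
Each factor is at most $r_b/e_L$, and at most $\frac12$ once $l\ge CM$. So the product is at most $e^{CM}2^{i-j}$. Since $\sum_jD_j^{-1}\le CM$, the mean extinction time is at most $e^{CM}=o(t_*)$. By Markov's inequality, with probability tending to one the resource dies out while that founder is still alive.
\end{proof}

The failure of convergence does not require $m$ to grow with $K$. Suppose that the fate alternates, take $M=K$, and fix $\eta>0$ and a compact subset of $\mathcal B$. For every sufficiently large but fixed $m$, and every fixed initial composition and resource level in that subset,
\[
\liminf_{K\to\infty}\mathcal P<\eta,\qquad\limsup_{K\to\infty}\mathcal P>1-\eta .
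\]
Otherwise we could pick $m\to\infty$, convergent initial states, and $K/m\to\infty$ with the phase tending to a chosen point of $U_+$ or $U_-$, so as to contradict Eq.~(\ref{bounds}) with $s=0$.

\section{Conclusions}

We have shown that the fate of a harvested commons need not have a limit as the carrying capacity of the harvesters grows. A population that oscillates during its growth reaches saturation at a phase set by $\ln K$, and this phase can select between collapse and complete prevention of the TOC. Every hyperbolic attracting cycle of the infinite-capacity model has this effect for suitable birth and death rates, and every period in $\ln K$ is realized by some rates. In such cases the incentives, the modified incentives, and the initial composition and resource level do not together determine the outcome, however large the habitat is. One also needs the ratio of the carrying capacity to the number of founders. For large founder populations, demographic noise erases this dependence only when the resource pool is small compared with $\ln(K/m)$.

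Some questions remain. For the short periods of Theorem~\ref{t:period}, we have not shown that the alternation is sharp, and one of the sets $U_\pm$ may be very small. We also have not determined whether the probability of collapse oscillates when there are only a few founders. Finally, Eq.~(\ref{law}) depends on $K$ and $m$ only through their ratio. The alternation could therefore be sought in a microbial culture of fixed volume, by varying the dilution of an inoculum of fixed composition.

\end{document}
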